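# FLOWS IN PARAMETRIC NETWORKS BY A SUBLINEAR NUMBER OF MAXIMUM FLOW COMPUTATIONS

Claude

*Autonomous unpublished manuscript*

A network with $m$ arcs, integer capacities and an arbitrary set $F$ of parametrized arcs is given. Cechlárová and Fleiner showed that an integer flow of prescribed size minimizing the largest flow value on $F$ can be found by $O(|F|)$ maximum flow computations. We show that $O(\min\{|F|,\sqrt m\log m\})$ computations are enough. We also allow $F$ to be divided into a fixed number of groups, the cost being a positively weighted sum of the largest flow values in the groups. This problem is solved by $O(\min\{|F|,\sqrt m\}\log^2 m)$ maximum flow computations. The algorithms are deterministic and strongly polynomial, and the number of their other arithmetic operations is $O(m)$ times the respective bound.

*Keywords:* network flow, parametric capacities, strongly polynomial algorithm

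*Classification:* 90C27, 05C21, 90B30

## 1. INTRODUCTION

An SMD placement machine puts electronic components onto a board in subtours, and each of its nozzles carries at most one component per subtour. Cechlárová and Fleiner [1] represented the assignment of components to nozzles by an integer flow. Every nozzle has its own arc, and the number of subtours is the largest flow value on these arcs. This led them to the *Parametrized Maximum Flow Problem* (PMF), in which the largest flow value on an arbitrary set $F$ of arcs is minimized over the integer flows of a given size $v$.

The same application suggests a more general problem. Suppose that a board is processed with $d$ sets of nozzles in turn, and that a subtour with the $j$th set takes time $w_j$. The total time is then a weighted sum of $d$ maxima. We call its minimization $d$-PMF, so that PMF is the case $d=1$.

If all parametrized arcs leave the source, or all enter the sink, the algorithm of Gallo, Grigoriadis and Tarjan [8] applies. McCormick [14] extended it to some other special structures and to several parameters. For an arbitrary $F$, binary search solves PMF by $O(\log v)$ maximum flow computations, but this is not strongly polynomial. Newton's method needs $O(|F|)$ of them [1, Corollary 3.4], and Frank and Murota [6] use it as a subroutine for fair integer flows. Radzik [20] proved the bound $O(m)$ even when the parameter has arbitrary nonnegative coefficients. For the maximum mean cut problem [15], where the parameter is added to every capacity of a transshipment network with $n$ vertices, he showed that Newton's method makes $\Theta(n)$ iterations in the worst case [19]. For the related line search in submodular polyhedra, see [9] for an $O(n^2)$ bound and [11] for a recent weakly polynomial algorithm. We know of no earlier reduction of PMF to $o(m)$ maximum flow computations, each with linear additional work, that is independent of the capacities.

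For fixed $d\ge2$, one can generate violated minimum cuts one at a time. This takes $O(|F|^d)$ maximum flow computations, since no two generated cuts contain the same number of arcs from every group. The real relaxation can also be solved by multidimensional parametric search [2, 17], where the exponent again grows with $d$.

We solve PMF by $O(\sqrt m\log m)$ maximum flow computations. This improves the bound of [1] whenever $|F|$ grows faster than $\sqrt m\log m$. For every fixed $d$ we solve $d$-PMF by $O(\min\{|F|,\sqrt m\}\log^2m)$ computations, so $d$ affects only the constant factor. For the problem of [19] we obtain $O(\sqrt n\log m)$.

Newton's method derives the next parameter value from one cut. We use a whole chain of cuts, let its consecutive members propose values, and take the median. If the median is inaccurate, then so are many proposals, and each of them reveals a new arc that no tight cut can contain.

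Several ingredients are classical. Discarding arcs of large residual capacity goes back to Tardos [21] and is central in [20, 18, 4]. The differences along a chain are those of Edmonds' greedy algorithm [5], and precedence relations among elements are collected as in [12]. Nested cuts are computed by a divide-and-conquer scheme similar to that in [8], and medians are used in the spirit of Megiddo [16].

Section 2 introduces the notation. Section 3 shows how to improve any guess of the optimal parameter values. In Section 4 we construct the guesses and bound their number. Section 5 concludes.

## 2. DEFINITIONS AND NOTATION

Let $N=(V,E,s,t,c)$ be a directed network with $n$ vertices and $m\ge 2$ arcs, without loops or isolated vertices. The *size* $v(x)$ of a flow $x$ is its net outflow from $s$. A feasible flow is *acceptable* if it is integer and its size equals a given positive integer $v$.

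The set $F\subseteq E$ of *parametrized* arcs is partitioned into nonempty groups $F_1,\dots,F_d$, and $k=|F|$. The other arcs have nonnegative integer capacities. We assume that parametrized arcs have no capacity of their own, as such a capacity can be moved to a new arc in series. Given positive integers $w_1,\dots,w_d$, the problem $d$-PMF asks for an acceptable flow minimizing

$$z(x)=\sum_{j=1}^d w_j\max_{e\in F_j}x(e).$$

Throughout, $d$ is fixed and hidden constants may depend on it. We write $\|\cdot\|$ for the maximum norm. As in [1], rounding to an integer counts as an arithmetic operation. A *maximum flow computation* always concerns a network with $O(n)$ vertices and $O(m)$ arcs.

For a nonnegative $\lambda\in\mathbb R^d$, let $N(\lambda)$ be the network in which the arcs of $F_j$ have capacity $\lambda_j$. For any $X\subseteq V$, let $c^*(X)$ be the capacity of the non-parametrized arcs leaving $X$. Let $\xi(X)\in\mathbb Z^d$ list the numbers of arcs of $F_1,\dots,F_d$ leaving $X$. Note that $\|\xi(X)\|_1\le k$ and $\|\xi(X)-\xi(Y)\|_1\le k$. With $\chi(X)=|X\cap\{s\}|-|X\cap\{t\}|$, the *slack* of $X$ at $\lambda\in\mathbb R^d$ is

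$$\sigma_\lambda(X)=c^*(X)+\xi(X)\cdot\lambda-v\chi(X).$$

By the max-flow min-cut theorem, $N(\lambda)$ admits a feasible flow of size $v$ exactly when $\lambda$ belongs to

$$P=\{\lambda\ge0:\ \sigma_\lambda(X)\ge0\text{ for all }X\subseteq V\}.\tag{1}$$

One maximum flow computation either confirms that $\lambda\in P$ or gives a violated inequality. An acceptable flow exists if and only if $(v,\dots,v)\in P$, and we assume that this has been checked. Solving $d$-PMF now means minimizing $w\cdot\lambda$ over the integer points of $P$ and then computing one integer flow.

Each arc $e$ gives two *residual arcs*, namely $e$ and its reverse $\bar e$. For a feasible flow $x$ in $N(\lambda)$, their *residual capacities* are the unused capacity of $e$ and $x(e)$, respectively. At most $m$ residual arcs leave any set $X$, and their total residual capacity is

$$r(X)=\sigma_\lambda(X)+(v-v(x))\chi(X).\tag{2}$$

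We shall use three numbers, all bounded by a polynomial in $m$:

$$\Delta=k^d,\qquad \Gamma=(dk)^d(m+2)k+2,\qquad \Lambda=4\Gamma^{d+3}.$$

By Hadamard's inequality, $\Delta$ bounds the absolute values of all subdeterminants of the constraint matrix in (1).

## 3. APPROACHING THE OPTIMAL PARAMETER VALUES

The following theorem collects the known results that we need.

**Theorem 3.1.** Let $d$ be fixed.

(i) (Frank and Tardos [7].) Given $w\in\mathbb Z^d$ and an integer $G\ge2$, one can find, in $(\log G)^{O(1)}$ arithmetic operations, a vector $\bar w\in\mathbb Z^d$ with $\|\bar w\|\le G^{O(1)}$ such that $w\cdot g$ and $\bar w\cdot g$ have the same sign for all $g\in\mathbb Z^d$ with $\|g\|\le G$.

(ii) (Cook et al. [3].) Let $M$ be an integer matrix with $d$ columns and all subdeterminants at most $\Delta$ in absolute value. Suppose that $\min\{w\cdot\lambda: M\lambda\ge b\}$ and its integer version both have optimal solutions. Then every optimal solution of the former is within distance $d\Delta$ of an optimal solution of the latter.

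(iii) (The central-cut ellipsoid method [10, Section 3.2].) Let $0<\varepsilon\le1/4$. One can successively produce $O(\log(1/\varepsilon))$ points $u_i\in\mathbb Q^d$ with $O(\log(1/\varepsilon))$ binary digits, receiving an arbitrary nonzero rational vector $g_i$ after each $u_i$, so that the set $\{u\in[-1,1]^d: g_i\cdot u\ge g_i\cdot u_i\text{ for all }i\}$ has volume less than $\varepsilon^d$. The work is polynomial in $\log(1/\varepsilon)$ and the encoding lengths of the $g_i$.

(iv) (Lenstra [13], see [10, Section 6.7].) Let a polytope in $\mathbb R^d$ be defined by inequalities with integer data of absolute value at most $T\ge2$, and be given by a separation oracle. Then $(\log T)^{O(1)}$ operations and oracle calls suffice to find an integer point in it or to show that there is none.

We first make the optimum of the real relaxation unique. Apply (i) with $G=2d\Delta+4$ and put $\omega_j=(G+1)^d\bar w_j+(G+1)^{j-1}$. The vector $\omega$ is positive, $\|\omega\|_1\le(2k)^{O(1)}$, and every nonzero $g\in\mathbb Z^d$ with $\|g\|\le G$ satisfies

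$$\omega\cdot g\ne0,\qquad\text{and}\qquad \omega\cdot g>0\ \Rightarrow\ w\cdot g\ge0.\tag{3}$$

Let $\lambda^*$ be a vertex of $P$ minimizing $\omega\cdot\lambda$. By Cramer's rule, the cone of feasible directions at $\lambda^*$ is generated by nonzero integer vectors $g$ with $\|g\|\le\Delta$. By (3), each of them has $\omega\cdot g\ge1$ and $w\cdot g\ge0$. Hence $\lambda^*$ also minimizes $w\cdot\lambda$ over $P$, and

$$\|\lambda-\lambda^*\|\le\Delta\,\omega\cdot(\lambda-\lambda^*)\qquad\text{for all }\lambda\in P.\tag{4}$$

It is enough to locate $\lambda^*$ approximately.

**Theorem 3.2.** Given $y$ with $\|y-\lambda^*\|\le1$, an optimal flow can be found by $(\log 2k)^{O(1)}$ maximum flow computations, and by $O(1)$ of them if $d=1$.

*Proof.* By Theorem 3.1(ii), the cube of radius $d\Delta+2$ around $\lfloor y\rfloor$ contains an optimal integer point of $P$. Two integer points of this cube are at distance at most $G$. So by (3) it suffices to minimize $\omega\cdot\lambda$ over the integer points of $P$ in the cube.

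Move the origin to $\lfloor y\rfloor$. An inequality of (1) that is violated somewhere in the cube still holds at its point $\lambda^*$, so its constant term is at most $k(d\Delta+2)$ in absolute value. Theorem 3.1(iv) and a binary search on the objective value give the first bound. If $d=1$, the optimum is $\lceil\lambda^*\rceil$, for which there are $O(1)$ candidates. □

**Lemma 3.3.** Let $g_1,\dots,g_l\in\mathbb Z^d$ be linearly independent with $\|g_i\|_1\le k$. Then every $u$ in their span satisfies $\|u\|\le(dk)^d\max_i|g_i\cdot u|$.

*Proof.* Let $M$ have rows $g_i$. Its $l$ singular values are at most $k\sqrt d$, and their product is $\sqrt{\det MM^T}\ge1$. So the smallest is at least $(k\sqrt d)^{1-d}$. Therefore $\|u\|_2\le(k\sqrt d)^{d-1}\|Mu\|_2$, which implies the claim. □

**Lemma 3.4.** Let $\gamma\in\mathbb Z^d$ and let $R$ be a positive integer. There is a procedure using $O(\log m)$ maximum flow computations that either fails or returns $y\in P$ with $\|y-\lambda^*\|\le R/\Lambda$. It does not fail if $\|\gamma-\lambda^*\|\le R/4$.

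*Proof.* Apply Theorem 3.1(iii), scaled to the cube $Q=\gamma+[-R,R]^d$, with $\varepsilon=1/(\Lambda\Delta\|\omega\|_1)$. For a point outside $P\cap Q$, supply the inner normal of a violated inequality. For a point in $P\cap Q$, supply $-\omega$. Among the produced points in $P\cap Q$, let $y$ minimize $\omega\cdot y$. Return $y$ if it exists and $\|y-\gamma\|\le R/2$, and fail otherwise.

Let $\lambda\in P$ with $\|\lambda-\gamma\|\le3R/4$. The cube $\lambda+[0,\varepsilon R]^d$ lies in $P\cap Q$. By the volume bound some point of it is cut off, and only the vector $-\omega$ can do that. Hence $y$ exists and

$$\omega\cdot y\le\omega\cdot\lambda+R/(\Lambda\Delta).\tag{5}$$

If $\|\gamma-\lambda^*\|\le R/4$, then (5) with $\lambda=\lambda^*$ and (4) give $\|y-\lambda^*\|\le R/\Lambda$. So the procedure does not fail.

Now suppose that $y$ is returned. Put $\tau=\min\{\|y-\lambda^*\|,R/4\}$ and let $\lambda$ be the point at distance $\tau$ from $y$ on the segment towards $\lambda^*$. Then (5) applies, while (4) gives $\omega\cdot(y-\lambda)\ge\tau/\Delta$. Thus $\tau\le R/\Lambda<R/4$, which means that $\|y-\lambda^*\|\le R/\Lambda$. □

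The distance of a guess from $\lambda^*$ is not known in advance. However, its order of magnitude can be read from a short list.

**Theorem 3.5.** Given $\gamma\in\mathbb Z^d$, one can find $y\in P$ and $\rho\ge1$ such that $\|y-\lambda^*\|\le\rho$ and

$$\rho=1\qquad\text{or}\qquad\Gamma^{d+1}\rho\le\|\gamma-\lambda^*\|.$$

This takes $O(\log^2m)$ maximum flow computations, and $O(\log m)$ if $d=1$.

*Proof.* Replacing negative coordinates of $\gamma$ by zero does not increase its distance from $\lambda^*$, so assume $\gamma\ge0$. Put $D=\|\gamma-\lambda^*\|$. Compute an integer feasible flow $x$ in $N(\gamma)$ of the largest size not exceeding $v$, and let $h=v-v(x)$. If $h>0$, a minimum cut has slack $-h$ at $\gamma$ and nonnegative slack at $\lambda^*$. Hence $h\le kD$.

Let $L$ be the sorted list of the distinct positive numbers among $1$, $h$, the coordinates of $\gamma$ and the residual capacities of $x$. For the analysis, choose $d$ linearly independent inequalities of (1) that are tight at $\lambda^*$. Let $\mu\in L$ be the largest of the following numbers:

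- $1$ and $h$;
- $\gamma_j$, for each chosen inequality $\lambda_j\ge0$;
- the residual capacities of the arcs leaving $X$, for each chosen inequality $\sigma_\lambda(X)\ge0$.

By (2), the slacks of the chosen inequalities at $\gamma$ are at most $(m+1)\mu$ in absolute value. Lemma 3.3 gives $D<\Gamma\mu$. On the other hand, $\gamma_j\le D$ for each chosen $j$, and $r(X)\le\sigma_\gamma(X)+h\le2kD$ for each chosen $X$. So $\mu\le\Gamma\max\{1,D\}$.

Perform a binary search on $\mu'\in L$, running Lemma 3.4 with $R=4\Gamma\mu'$. All $\mu'\ge\mu$ succeed. The search ends at a successful element that is either first in $L$ or immediately follows a failing one. This element is at most $\mu$, so its $R$ satisfies

$$R/\Lambda\le\max\{1,D\}/\Gamma^{d+1}.$$

Take the point $y$ returned for it and $\rho=\max\{1,R/\Lambda\}$.

If $d=1$, use in the binary search the test "$\gamma+R/4\in P$ and $\gamma-R/4\notin P$" instead. It needs two maximum flow computations, holds for all $\mu'\ge\mu$, and implies $D\le R/4$. So Lemma 3.4 is run only once. □

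## 4. CHAINS OF MINIMUM CUTS IN PARAMETRIZED NETWORKS

The algorithm keeps a set $A$ of residual arcs, called *abundant*, which is initially empty. It repeats the following *round*.

1. Construct a guess $\gamma\in\mathbb Z^d$ from $A$, as described below.
2. Find $y$ and $\rho$ by Theorem 3.5. If $\rho=1$, finish by Theorem 3.2.
3. Compute a feasible flow of size $v$ in $N(y)$. Add to $A$ all residual arcs whose residual capacity exceeds $k\rho$.

A set of vertices is *closed* if no abundant arc leaves it. A *component* is a strongly connected component of $(V,A)$. Closed sets are unions of components, and unions and intersections of closed sets are closed.

Let $J$ be the set of indices $j$ such that, for some $e\in F_j$, neither $e$ nor $\bar e$ is abundant. This set can only shrink. Let $U_0\subseteq\mathbb R^d$ be spanned by the unit vectors with indices in $J$.

To each component $C$ we assign a vector $a(C)\in\mathbb Z^d$. For $j\in J$ put $a_j(C)=0$. For $j\notin J$, consider the arcs $e\in F_j$ with $\bar e\in A$, and let $a_j(C)$ be the number of those leaving $C$ minus the number of those entering $C$.

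**Lemma 4.1.**

(i) If $X$ is closed and $j\notin J$, then $\xi_j(X)=\sum_{C\subseteq X}a_j(C)$.

(ii) The vectors $a(C)$ together with $U_0$ span $\mathbb R^d$.

(iii) While $J$ stays the same, the vector of a component is the sum of the vectors of the earlier components that it contains.

*Proof.* (i) If $e\in F_j$ leaves $X$, then $e\notin A$ and so $\bar e\in A$. No arc $e$ with $\bar e\in A$ enters $X$. The formula follows.

(ii) If $\sigma_{\lambda^*}(X)=0$, then $r(X)=\sigma_y(X)\le k\rho$ in every round, so $X$ is closed. If $\lambda^*_j=0$, then $y_j\le\rho$ in every round, so $j\in J$. By (i), the span in question contains the normals of all inequalities tight at $\lambda^*$. These span $\mathbb R^d$, as $\lambda^*$ is a vertex.

(iii) Only an arc $e\in F_j$, $j\notin J$, whose reverse has just become abundant could spoil the additivity. But then $e$ was abundant already. So $e$ lies inside a new component and contributes nothing. □

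The guess is built in at most $d$ *steps*. We keep a subspace $U\supseteq U_0$, with a basis of integer vectors of $\ell_1$-norm at most $k$. We also keep $\gamma\in\mathbb Z^d$ with $\gamma_j=0$ for $j\in J$, which serves as an estimate of the orthogonal projection $\Pi_U\lambda^*$. We start with $U=U_0$ and $\gamma=0$, and output $\gamma$ as soon as $U=\mathbb R^d$.

Suppose that $U\ne\mathbb R^d$. A component $C$ is *$U$-active* if $a(C)\notin U$. Let $p$ be the number of such components. Lemma 4.1(ii) gives $p\ge1$. Each of them contains an end of a parametrized arc, so $p\le2k$. Number them $C_1,\dots,C_p$ so that no abundant path leads from $C_i$ to $C_j$ for $i<j$.

For $0\le i\le p$, let $\mathcal X_i$ be the family of closed sets containing $C_1,\dots,C_i$ and no other $U$-active component. It is nonempty, since it contains the set of vertices reachable from $C_1\cup\dots\cup C_i$ by abundant paths.

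**Lemma 4.2.** Sets $X_0\subset X_1\subset\dots\subset X_p$ such that $X_i$ minimizes $\sigma_\gamma$ over $\mathcal X_i$ can be found by $O(\log m)$ maximum flow computations.

*Proof.* By Lemma 4.1(i), every closed set satisfies

$$\sigma_\gamma(X)=c^*(X)+\sum_{C\subseteq X}a(C)\cdot\gamma-v\chi(X).$$

The right-hand side is a cut function with nonnegative capacities plus a modular function, even if $\gamma$ has negative coordinates. Its minimization over $\mathcal X_i$ is a minimum cut problem. The modular part is represented by arcs at a new source and sink, and the conditions defining $\mathcal X_i$ by arcs of infinite capacity.

Let $X$ and $X'$ be minimizers in $\mathcal X_i$ and $\mathcal X_j$, where $i<j$. Then $X\cap X'\in\mathcal X_i$ and $X\cup X'\in\mathcal X_j$, and by submodularity both are minimizers. So we may first find $X_0$ and then $X_p\supseteq X_0$. Whenever $X_i\subseteq X_j$ are consecutive among the sets already found, a minimizer for the middle index may be sought between them.

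The latter is a minimum cut problem on $X_j\setminus X_i$, with $X_i$ contracted to the source and $V\setminus X_j$ to the sink. At one depth of this halving, the sets $X_j\setminus X_i$ are disjoint and each arc is relevant to at most two problems. After identifying their sources and their sinks, one maximum flow computation solves them all. There are $O(\log m)$ depths. □

For $1\le i\le p$, consider the affine function

$$\varphi_i(\lambda)=\sigma_\lambda(X_i)-\sigma_\lambda(X_{i-1}).$$

Its gradient $g_i=\xi(X_i)-\xi(X_{i-1})$ has $\|g_i\|_1\le k$. By Lemma 4.1(i) we have $g_i\in a(C_i)+U$, so $g_i\notin U$.

Distribute the indices $1,\dots,p$ into a sequence of *blocks*. The *space* of a block is spanned by $U$ and the gradients with indices in the block. Put each $i$ into the first block whose space does not contain $g_i$, opening a new block if necessary. The space of each block then contains the space of the next one, so the right block can be found by binary search.

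Each block has at most $d$ elements, and at most $d$ different spaces occur. Hence some space $U'\supsetneq U$ belongs to at least $p/d^2$ blocks. For every such block $B$, the basis of $U$ and the vectors $g_i$, $i\in B$, form a basis of $U'$. Let $\gamma^B$ be the unique point of $U'$ with

$$g\cdot\gamma^B=g\cdot\gamma\quad(g\in U),\qquad\varphi_i(\gamma^B)=0\quad(i\in B).\tag{6}$$

Let $\gamma'$ be the coordinatewise median of these points, rounded down. By (6), $\gamma'_j=0$ for $j\in J$. The step ends by replacing $(U,\gamma)$ with $(U',\gamma')$.

We turn to the analysis. Consider a step of a round that is not the last one. Let $y$ and $\rho$ be those found later in the same round, and let $\eta=\|\gamma-\Pi_U\lambda^*\|$ be the error at the beginning of the step. An index $i$ is *bad* if

$$|\varphi_i(\lambda^*)|>\theta:=(m+2)k(\eta+\rho).$$

The step is *productive* if at least $p/(2d^2)$ indices are bad.

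**Theorem 4.3.** Every round except the last one decreases $J$ or contains a productive step.

*Proof.* Suppose that a round does neither. For each $j\in J$, some arc of $F_j$ has both residual capacities at most $k\rho$. So $y_j\le2k\rho$ and $\lambda_j^*\le(2k+1)\rho$. The initial error therefore satisfies $\eta+\rho\le\Gamma\rho$.

Consider a step, and a block $B$ with space $U'$ and without bad indices. Put $u=\gamma^B-\Pi_{U'}\lambda^*\in U'$. By (6), each basis vector $g$ of $U$ and each $i\in B$ satisfy

$$|g\cdot u|=|g\cdot(\gamma-\Pi_U\lambda^*)|\le k\eta\le\theta,\qquad|g_i\cdot u|=|\varphi_i(\lambda^*)|\le\theta.$$

Lemma 3.3 gives $\|u\|\le(dk)^d\theta$. As the step is not productive, more than half of the blocks with space $U'$ have no bad index. So the same bound holds for the median. The new error $\eta'$ is thus at most $(dk)^d\theta+1$, and $\rho\ge1$ gives

$$\eta'+\rho\le\Gamma(\eta+\rho).$$

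After at most $d$ steps, the final guess satisfies $\|\gamma-\lambda^*\|<\Gamma^{d+1}\rho$. Theorem 3.5 then forces $\rho=1$, so the round is the last one. □

Each bad index brings two kinds of progress.

**Theorem 4.4.** Let $i$ be a bad index. At the end of the round,

(i) some arc added to $A$ in this round leaves exactly one of $X_{i-1}$ and $X_i$, and hence has an end in $X_i\setminus X_{i-1}$;

(ii) an abundant path leads from $C_i$ to some $C_j$ with $j>i$, or to $C_i$ from some $C_j$ with $j<i$.

*Proof.* Let $r$ refer to the flow computed in $N(y)$, so that $r=\sigma_y$ by (2). Since $\|y-\lambda^*\|\le\rho$,

$$|r(X_i)-r(X_{i-1})|=|\varphi_i(y)|>\theta-k\rho\ge mk\rho+k(\eta+\rho).\tag{7}$$

(i) By (7), a residual arc of residual capacity greater than $k\rho$ leaves exactly one of the two sets. It was not abundant before the round, because both sets were closed.

(ii) Let $X\in\mathcal X_l$ for some $l$. By Lemma 4.1(i), the vector $g=\xi(X_l)-\xi(X)$ lies in $U$. Since $\sigma_\gamma(X_l)\le\sigma_\gamma(X)$, we get

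$$r(X_l)-r(X)\le g\cdot(y-\gamma)=g\cdot(y-\lambda^*)+g\cdot(\Pi_U\lambda^*-\gamma)\le k(\eta+\rho).\tag{8}$$

Suppose that neither path exists. With respect to the enlarged set $A$, let $Y$ consist of the vertices reachable from $C_i$, and let $Z$ consist of the vertices from which $C_i$ is not reachable. No abundant arc leaves $Y$ or $Z$, so $r(Y),r(Z)\le mk\rho$. By our assumption, $X_{i-1}\cup Y\in\mathcal X_i$ and $X_i\cap Z\in\mathcal X_{i-1}$.

An arc leaving the union or the intersection of two sets leaves one of them. Hence (8) yields

$$r(X_i)\le r(X_{i-1})+r(Y)+k(\eta+\rho),$$

$$r(X_{i-1})\le r(X_i)+r(Z)+k(\eta+\rho).$$

These two inequalities contradict (7). □

Part (i) limits the number of productive steps with many active components, and part (ii) limits those with few.

**Theorem 4.5.** The algorithm makes $O(\min\{k,\sqrt m\})$ rounds.

*Proof.* At most $d$ rounds decrease $J$. In each other round except the last one, select one productive step. Fix one of the at most $d+1$ values of $J$ and a power of two $b\le2k$. We count the rounds with this $J$ whose selected step has $b\le p<2b$.

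The sets $X_i\setminus X_{i-1}$ are disjoint and an arc has two ends. By Theorem 4.4(i), each counted round therefore adds at least $b/(4d^2)$ arcs to $A$. As $|A|\le2m$, there are at most $8d^2m/b$ such rounds.

For a second bound, observe the following consequence of Lemma 4.1(iii). For any fixed subspace $W$, every $W$-active component contains a $W$-active component of each earlier round with the same $J$. In particular, the number of $W$-active components does not grow.

Go through the counted rounds in order, and let $W$ be the intersection of the subspaces $U$ of the selected steps so far, including the current one. Then $W$ takes at most $d$ values, and these divide the counted rounds into at most $d$ periods.

At the beginning of a period, $W$ is the intersection of at most $d$ of the subspaces $U$, and each of these has fewer than $2b$ active components. So there are fewer than $2db$ components that are $W$-active. Mark one vertex in each. In every selected step of the period we have $W\subseteq U$, and so each of $C_1,\dots,C_p$ contains a marked vertex.

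By Theorem 4.4(ii), each round of the period creates abundant paths from $C_i$ to $C_j$ for at least $b/(4d^2)$ pairs $i<j$. By the numbering of the components, no such path existed before the round. So at least $b/(4d^2)$ new ordered pairs of marked vertices become connected. There are at most $4d^2b^2$ such pairs, hence a period has at most $16d^4b$ rounds.

The number of counted rounds is thus $O(\min\{b,m/b\})$. Summing over the powers of two $b\le2k$ gives $O(\min\{k,\sqrt m\})$. □

**Corollary 4.6.** For every fixed $d$, one can find an optimal solution of $d$-PMF, or show that no acceptable flow exists, by

$$O(\min\{|F|,\sqrt m\}\log^2m)$$

maximum flow computations. For PMF,

$$O(\min\{|F|,\sqrt m\log m\})$$

computations suffice. In both cases the algorithm is deterministic and strongly polynomial, and the number of other arithmetic operations is $O(m)$ times the stated bound.

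*Proof.* By Lemma 4.2 and Theorem 3.5, a round uses $O(\log^2m)$ maximum flow computations, and $O(\log m)$ if $d=1$. Theorem 4.5 bounds the number of rounds. The final application of Theorem 3.2 adds $(\log2k)^{O(1)}=O(\sqrt k)$ computations. If $d=1$ and $k\le\sqrt m\log m$, we use Newton's method [1] instead.

Each network is built in $O(m)$ operations. The components, blocks, medians, the list $L$ and the ellipsoids take $O(m\log m)$ operations per round.

Only the set $A$ is passed from one round to the next. Within a round, the guess is obtained from integer slacks by at most $d$ successive steps, each solving linear systems of fixed size. Hence all numbers have polynomial length. □

For one parameter, many arcs can be left out of the count.

**Corollary 4.7.** Let $m_0$ be the number of arcs whose ends are not joined by a parametrized arc. Then PMF can be solved by $O(\sqrt{n+m_0}\,\log m)$ maximum flow computations.

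*Proof.* The first round has no step, so by Theorem 4.3 we have $J=\emptyset$ in all later rounds. Consider the arc given by Theorem 4.4(i) for a bad index $i$, and suppose that its ends are joined by a parametrized arc. Then an abundant arc joined these ends before the round. That arc could not leave a closed set, so it has the opposite direction. Hence a component inside $X_i\setminus X_{i-1}$ merges with another one.

Now add the number of components to the number of non-abundant residual arcs of the $m_0$ remaining arcs. This sum is initially $n+2m_0$, and a round with a productive step decreases it by at least half the number of bad indices. So $n+2m_0$ can replace $2m$ in the proof of Theorem 4.5. □

In particular, suppose that we seek the least $\lambda\ge0$ that makes a transshipment problem with integer data feasible when added to all capacities, as in [19]. Give each arc a parallel parametrized arc, and represent the supplies and demands by at most $n$ arcs at a new source and sink. Then $m_0\le n$, so $O(\sqrt n\log m)$ maximum flow computations give the least integer $\lambda$. To get the exact value, first multiply all data by $k^2$. This confines the optimum to a half-open interval of length $1/k^2$, in which it is the only fraction with denominator at most $k$.

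Now we illustrate the difference between the two methods. Take $k$ paths $s,u_i,t$ whose second arcs are parametrized, so that $m=2k$. Let the arc $(s,u_i)$ have capacity $q_i=(k+1)!+1-(i+1)!$, and let $v=\sum_iq_i$. The optimum is $q_1$.

If the current minimum cut contains the first $i$ parametrized arcs, Newton's method moves to the mean of $q_1,\dots,q_i$, rounded up. For $i\ge2$ this value lies strictly between $q_i$ and $q_{i-1}$. So each iteration removes one parametrized arc from the cut, and $m/2$ iterations are made.

For our algorithm, consider a round in which all reverse arcs are abundant and exactly $u_{i+1},\dots,u_k$ have merged with $t$. The chain adds $u_1,\dots,u_i$ one by one and then the component of $t$. The roots of the functions $\varphi_j$ are $q_1,\dots,q_i$ and their mean, and the guess $\gamma$ is the rounded median of these numbers. Unless the algorithm stops, every $u_j$ with $q_j\le\gamma$ merges with $t$. So about half of the remaining vertices are disposed of in one round.

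## 5. CONCLUSION

We lowered the number of maximum flow computations sufficient for the Parametrized Maximum Flow Problem from $O(|F|)$ to $O(\min\{|F|,\sqrt m\log m\})$, with no assumption on the position of the parametrized arcs. Up to logarithmic factors, the same bound holds for any fixed number of parameters.

Some questions are left open.

- For PMF with $|F|\le\sqrt m$, our bound is that of [1]. Do $o(|F|)$ maximum flow computations, each with linear additional work, suffice in this range as well? We have proved no lower bound for such reductions.

- If the capacity of a parametrized arc $e$ is $c_e\lambda$ with arbitrary positive coefficients $c_e$, Newton's method needs $O(m)$ iterations [20]. Section 3 relies on the entries of $\xi(X)$ being small integers. Can chains of cuts be used without this property?
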